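# Bayesian Estimation of One Dimensional Multi-State Markov Random Fields at All Scales

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the best estimate of a one dimensional Markov random field with at most $k$ boundaries, as a function of $k$. For binary fields, Marroquin proved a unimodality theorem that tells dynamic programming when to stop. We show that unimodality fails for three states. We replace it by a stopping criterion that is valid for Potts priors on any state space, and that is the earliest possible among rules which see only the optimal costs and are valid for all such problems. The underlying inequality also yields fast exact algorithms. For $N$ sites, $q$ states and integer potentials in $[0,W]$, we compute the optimal costs for all $k$ deterministically in time $O(q^3NW\log^2(NW))$. For a fixed finite Markov chain with positive transition probabilities, observed in white Gaussian noise, we compute the optimal squared errors for all $k$ in $O(N\log^5N)$ arithmetic operations, with probability $1-O(1/N)$.

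## 1. Introduction.

The maximum a posteriori (MAP) estimate of a one dimensional Markov random field with a fixed number of states can be found in linear time [V1]. Often one wants more: the best estimate with at most $k$ boundaries, for a prescribed $k$ or for every $k$. This family describes the signal at all scales. In general it cannot be obtained by varying the temperature of the prior, which reaches only those $k$ at which the optimal cost touches its convex envelope.

Marroquin [M1] computed such a family for binary fields by dynamic programming. His main structural result (Theorem 2 of [M1]) says that, under a uniqueness assumption, the optimal energies are unimodal along even $k$ and along odd $k$. The computation can therefore stop once both subsequences have increased. For larger state spaces he had no such guarantee, and resorted to an exhaustive search over $k$.

The binary case is now well understood. It is the problem of maximum-scoring segment sets, solved in $O(N\log N)$ time in [C2] and in linear time in [B1,G1]. For three or more states, the standard method is still dynamic programming [A2,T1], which takes $O(q^2Nk)$ time and is quadratic in $N$ when $k$ is proportional to $N$. Damaschke [D1] solved the binary problem with Hamming loss in linear time and asked for faster algorithms over larger alphabets; [D2] gives a refined dynamic program. For fixed $q$ and bounded integer costs, the best bound we can derive from the literature is $N^{3/2+o(1)}$, by combining divide and conquer with monotone min-plus convolution [C1,J1].

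This paper contains three results.

(i) A stopping criterion for Potts priors on arbitrary state spaces, including continuous ones, which needs no uniqueness assumption. No equally general rule based on the optimal costs can stop sooner (theorem 1).

(ii) An exact algorithm for all $k$ when the potentials are bounded integers (theorem 2). For fixed $q$ and $W$ it takes $O(N\log^2N)$ time on every input. This answers Damaschke's question for every fixed alphabet.

(iii) For a fixed finite chain with positive transition probabilities in Gaussian noise, a stopping rule that looks only $O(\log^2N)$ steps ahead, and a near-linear algorithm for all $k$. Both are exact with high probability (theorem 3).

### 1.1. Formulation of the Problem.

A configuration is a sequence $f=(f_1,\dots,f_N)$, $N\ge2$, with values in a state space $Q$. Bond $i$ joins sites $i$ and $i+1$, and is a *boundary* if $f_i\ne f_{i+1}$. Let $J(f)$ be the number of boundaries. The *cost* of $f$, and its *energy* at scale $\lambda\ge 0$, are

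$$\hat U(f)=\sum_{i=1}^N\Phi_i(f_i)+\sum_{i=1}^{N-1}\Psi_i(f_i,f_{i+1}),\qquad U(f)=\hat U(f)+\lambda J(f).$$

Here $\Phi_i$ is the negative log-likelihood of the observation $g_i$. When $\Psi=0$ we speak of a *Potts problem*; its minimizers of $U$ are the MAP estimates for the prior proportional to $e^{-\lambda J(f)}$. For integers $k\ge0$, put

$$F(k)=\min\{\hat U(f):J(f)\le k\},\qquad U_k=F(k)+\lambda k .$$

We allow $\Phi_i$ to take the value $+\infty$, but assume that these minima are finite and attained. Then $F$ is nonincreasing, it is constant for $k\ge N-1$, and $\min_fU(f)=\min_kU_k$. We write $\check F$ for the *convex envelope* of $F$, the greatest convex function below it.

## 2. Dynamic Programming Formulation.

Dynamic programming produces $F(0),F(1),\dots$ in this order. We ask when the values already produced certify that the minimum energy has been found.

### 2.1. Stopping Criterion.

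Call $k$ a *stopping index* if

$$U_k\ \ge\ U_j+\lambda\qquad\text{for some } j\le k-2. \tag{1}$$

**Theorem 1.** *Consider a Potts problem on any state space, with $\lambda>0$.*

*(a) If $k$ is a stopping index, then $\min_fU(f)=\min_{j<k}U_j$.*

*(b) If none of $0,\dots,k$ is a stopping index, there is a Potts problem, with more sites and two more states, that has the same values $F(0),\dots,F(k)$ and whose minimum energy is less than $\min_{j\le k}U_j$.*

Thus a rule that sees only $\lambda$ and the values of $F$, and is correct for all Potts problems, can never stop before (1) does.

The proof rests on the following lemma. Splicing two solutions that are optimal for the same $\lambda$ is a familiar device; see [A1], and the cyclic patching argument of [B2].

**Lemma 1.** *Suppose that $0\le\Psi_i\le W$ for all $i$, where $W=0$ is allowed. Then*

$$F(k+1)\le\check F(k)+2W. \tag{2}$$

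*The same holds if $f_1$ and $f_N$ are prescribed, on the range of $k$ where the resulting $F$ is finite.*

**Proof:** If $\check F(k)=F(k)$, the claim is clear. Otherwise there are $j<k<l$ such that $\check F$ is affine on $[j,l]$ and equals $F$ at $j$ and $l$. Its slope there is negative, since $F(j)\ge F(k)>\check F(k)$. By convexity, $\check F$ is strictly decreasing up to $l$. Hence configurations $x$ and $y$ attaining $F(j)$ and $F(l)$ have exactly $j$ and $l$ boundaries. Put $n=l-j$ and $h=k-j$, so that $1\le h\le n-1$.

Let $D(t)$ be the number of boundaries of $y$ among the first $t$ bonds, minus that of $x$. It goes from $0$ to $n$ in steps of size at most one. For $s=1,\dots,n$, let $t_s$ be the first bond with $D(t_s)=s$. This bond is a boundary of $y$ and not of $x$.

Cutting the bonds $t_1,\dots,t_n$ divides the lattice into pieces $B_0,\dots,B_n$. The function $D$ has no net change along a piece, so $x$ and $y$ have equally many boundaries inside each piece. Treat $B_0\cup B_n$ as a single piece. The $n$ pieces and the $n$ cut bonds then form a cycle.

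Choose uniformly one of the $n$ arcs of $h$ consecutive pieces of this cycle. Let $z$ equal $y$ on the arc and $x$ elsewhere. Then $z$ has $j$ boundaries inside the pieces. Among the cut bonds, only the $h+1$ that touch the arc can be boundaries of $z$. So $J(z)\le k+1$.

Each site and each uncut bond is taken from $y$ with probability $h/n$, and from $x$ otherwise. A cut bond has both ends from $y$ with probability at most $h/n$, and both ends from $x$ with probability at most $1-h/n$. Exactly two cut bonds have one end from each. Since $0\le\Psi_i\le W$,

$$E\,\hat U(z)\le\Big(1-\frac hn\Big)F(j)+\frac hnF(l)+2W=\check F(k)+2W .$$

Some arc does at least as well as the average. Finally, $z_i\in\{x_i,y_i\}$ for all $i$, so prescribed end states are respected. ■

**Proof of theorem 1:** (a) Let $j$ be as in (1), and suppose that $U_l<U_j$ for some $l\ge k$. Write $k-1=(1-\theta)j+\theta l$, where $0<\theta<1$. By (2) with $W=0$,

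$$U_k-\lambda\le\check F(k-1)+\lambda(k-1)\le(1-\theta)U_j+\theta U_l<U_j ,$$

which contradicts (1).

(b) Append $M+1$ sites, at which all old states cost $0$. Add two new states, with infinite cost at the old sites and at the last site. At each of the other $M$ sites, one new state costs $-(\lambda+\eta)$ and the other has infinite cost. The two roles alternate from site to site.

A configuration of finite cost that uses new states at $h\ge1$ sites has at least $h+1$ boundaries to the right of site $N$. Exactly $h+1$ can be achieved. The new optimal energies are therefore

$$U'_j=\min\Big\{U_j,\ \min_{1\le h\le\min(M,\,j-1)}\big(U_{j-h-1}+\lambda-h\eta\big)\Big\}.$$

By hypothesis, $U_j<U_{j-h-1}+\lambda$ whenever $1\le h<j\le k$. So there is an $\eta>0$, independent of $M$, for which $U'_j=U_j$ for all $j\le k$. If we now take $M>\lambda/\eta$, then $U'_{j+M+1}<U_j$ for every $j$. ■

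### 2.2. Failure of Unimodality.

With three states, the energies can oscillate arbitrarily on a scale comparable to $\lambda$. In particular, they need not be unimodal along any residue class.

**Proposition 1.** *Let $\lambda=1$.*

*(a) For any $u_1,\dots,u_m\in[0,\frac12]$, there is a three-state Potts problem on $m+1$ sites with $U_k=u_k$ for $1\le k\le m$.*

*(b) For any $u,v\in[0,\frac14]^m$, there is a three-state Potts problem on $2m+2$ sites with $U_{k+1}=1+\min_{i+j=k}(u_i+v_j)$ for $2\le k\le2m$.*

**Proof:** (a) Let $Q=\{0,1,2\}$, put $u_0=0$, and let $p_1,p_2,\dots$ alternate between $1$ and $2$. State $p_i$ is *allowed* at site $i\le m$, with cost $u_i-u_{i-1}-1<0$. State $0$ is allowed at sites $2,\dots,m+1$, with cost $0$. Every other choice costs $3$.

An allowed configuration begins with a maximal run $p_1,\dots,p_j$, which contributes $j$ boundaries and energy $u_j$. Each later maximal run $p_{s+1},\dots,p_t$ contributes $t-s+1$ boundaries and energy $1+u_t-u_s\ge\frac12$. Replacing a disallowed state by an allowed one saves at least $3$ and adds at most two boundaries. So every configuration that is not allowed has energy at least $1$.

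The least cost with exactly $k$ boundaries is therefore $u_k-k$. All energies are nonnegative, so with fewer boundaries the cost is at least $1-k$. Hence $F(k)=u_k-k$.

(b) Concatenate the problems for $u$ and $v$. Allowed configurations have one more boundary, at the junction, so all energies are now at least $1$. If each half has only its initial run, of lengths $i$ and $j$, there are $i+j+1$ boundaries and the energy is $1+u_i+v_j\le\frac32$. Every other configuration has energy at least $\frac32$. We conclude as in (a). ■

By (b), computing all the $F(k)$ for unrestricted costs is at least as hard as general min-plus convolution. The next two sections treat two cases in which this difficulty disappears.

## 3. A Near-Linear Algorithm.

In this section, time is measured in operations on words of $\Theta(\log(qNW))$ bits.

**Theorem 2.** *Let $|Q|=q$, and let all $\Phi_i$ and $\Psi_i$ take integer values in $[0,W]$, with $W\ge1$. Then $F(0),\dots,F(N-1)$ can be computed deterministically in time*

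$$O\big(q^3NW\log^2(NW)\big).$$

*After this, an optimal configuration for any given $k$ can be found in time $O(qN\log N)$. For $q\ge3$, the same bounds hold if exactly $k$ boundaries are required.*

For the $q$-ary symmetric channel with error rate below $1-1/q$, the negative log-likelihood is an increasing affine function of the Hamming distance between $f$ and $g$. So we may take $W=1$.

The idea is as follows. Where $\check F$ has slope $-\lambda$, lemma 1 keeps $F$ within about $\lambda+W$ of it. This gap can be of order $NW$, but only for a few $k$, because the slopes add up to $O(NW)$ in absolute value. The graph of $F$ thus lies in a strip of area $O(NW)$, and we can search the whole strip by polynomial multiplication.

The use of polynomial multiplication on nearly linear parts of nearly convex sequences comes from Bringmann and Cassis [B3]; see also [B4]. Their bound is, up to logarithms, the length times the largest gap, which here could be quadratic. We use a tolerance that varies with the slope.

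### 3.1. Description of the Algorithm.

Absorb $\Phi_i$ into the cost of bond $i$, and $\Phi_N$ into that of the last bond. All costs are now bond costs in $[0,w]$, where $w=3W$.

For an interval $I$ of $n$ bonds and $0\le k\le n$, let $P^I_{ab}(k)$ be the least cost of a configuration on $I$ with end states $a,b$ and at most $k$ boundaries. It is infinite only if $k=0$ and $a\ne b$. Split $I$ into halves $L$ and $R$, with $n_L$ and $n_R$ bonds, which share one site. Then

$$P^I_{ab}(k)=\min\big\{P^L_{ac}(i)+P^R_{cb}(j):\ c\in Q,\ i+j=k,\ 0\le i\le n_L,\ 0\le j\le n_R\big\}. \tag{3}$$

We compute these tables along a balanced binary tree whose leaves are the bonds. At the root, $F(k)=\min_{a,b}P_{ab}(k)$. It remains to evaluate (3) quickly.

**Definition of Variables.**

Let $A$ and $B$ be the convex envelopes of $\min_{a,b}P^L_{ab}$ and $\min_{a,b}P^R_{ab}$, and put

$$\gamma(k)=\min_{i+j=k}\big(A(i)+B(j)\big),\qquad d_r=\gamma(r)-\gamma(r+1).$$

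The function $\gamma$ is convex, and is obtained by merging the sorted lists of differences of $A$ and $B$. We have $d_0\ge\dots\ge d_{n-1}\ge0$ and $\sum_r d_r\le nw$.

For $\lambda\ge0$, put

$$m_A(\lambda)=\min_i\big(A(i)+\lambda i\big),\qquad m_B(\lambda)=\min_j\big(B(j)+\lambda j\big),$$

$$\varphi_\lambda(k)=\gamma(k)+\lambda k-m_A(\lambda)-m_B(\lambda).$$

Then $\varphi_\lambda$ is convex with minimum $0$, and $\varphi_\lambda(r+1)-\varphi_\lambda(r)=\lambda-d_r$.

The *excess* of an entry $P^L_{ac}(i)$ at scale $\lambda$ is $P^L_{ac}(i)+\lambda i-m_A(\lambda)$. Excesses in $R$ are defined in the same way, with $m_B$. All excesses are nonnegative.

The *rate* of an integer interval $[u,v]\subseteq[0,n]$, $u<v$, is the average $\mu$ of $d_u,\dots,d_{v-1}$. Since $\varphi_\mu(u)=\varphi_\mu(v)$, the function $\varphi_\mu$ vanishes at some point of $[u,v]$. The interval is *flat* if $\varphi_\mu(u)\le\mu+w$, in which case $\varphi_\mu\le\mu+w$ throughout it. Intervals of length one are flat.

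**Algorithm B1 (evaluation of (3)):**

1: Compute $A$, $B$ and $\gamma$. Evaluate (3) directly for $k\le4$.

2: Scanning from the left, find $0=k_0<\dots<k_T=n$ such that each *block* $[k_t,k_{t+1}]$ is flat and, unless $k_{t+1}=n$, the interval $[k_t,k_{t+1}+1]$ is not flat. Let $\lambda_t$ be the rate of block $t$, and put

$$\delta_t=8(\lambda_t+w),\qquad D_t=\lfloor2\delta_t\rfloor+1 .$$

3: For each block $t$, do:

3.1: Find the interval $I_t=\{i:A(i)+\lambda_ti-m_A(\lambda_t)\le\delta_t\}$, and the corresponding interval $I'_t$ for $B$. *Retain* the entries of $P^L$ and $P^R$ whose excess at scale $\lambda_t$ is at most $\delta_t$. Their indices lie in $I_t$ and $I'_t$.

3.2: For each $a,c,b\in Q$, multiply the polynomials

$$\sum_{i}Z^{\,2D_t(i-\min I_t)+(P^L_{ac}(i)\bmod D_t)}\qquad\text{and}\qquad\sum_{j}Z^{\,2D_t(j-\min I'_t)+(P^R_{cb}(j)\bmod D_t)},$$

where the sums run over the retained entries.

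3.3: Each exponent occurring in a product determines, by division by $2D_t$, an index $k=i+j$ and a residue modulo $D_t$. Record as a *candidate* for $P^I_{ab}(k)$ the integer $p$ with this residue that satisfies

$$0\le p+\lambda_tk-m_A(\lambda_t)-m_B(\lambda_t)\le2\delta_t. \tag{4}$$

4: For each $a,b$ and $k\ge5$, return the least candidate.

### 3.2. Optimality and Running Time of Algorithm B1.

Theorem 2 follows from two propositions.

**Proposition 2.** *Algorithm B1 returns $P^I_{ab}(k)$ for all $a,b,k$.*

**Proof:** The coefficients are nonnegative, so the exponents of a product are exactly those arising from pairs of retained entries. The sum of such a pair satisfies (4). Since $D_t>2\delta_t$, it is the only integer in its residue class that does so. The candidates are therefore exactly the sums of retained pairs, and each of them is a term of (3). We must show that, for $k\ge5$, a minimizing pair is retained.

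We first claim that

$$P^I_{ab}(k)\le\gamma(k-5)+7w. \tag{5}$$

Choose $i+j=k-5$ with $A(i)+B(j)=\gamma(k-5)$. By lemma 1, there are configurations on $L$ and $R$ with at most $i+1$ and $j+1$ boundaries, and with costs at most $A(i)+2w$ and $B(j)+2w$. Change the first state of the right configuration to the last state of the left one, and join them. Then change the end states to $a$ and $b$. Each of these three changes affects one bond, so it adds at most one boundary and at most $w$ to the cost. This proves (5).

Now let $t$ be a block containing $k-5$. By (5) and flatness, the two excesses of a minimizing pair, at scale $\lambda_t$, add up to at most

$$\varphi_{\lambda_t}(k-5)+5\lambda_t+7w\ \le\ 6\lambda_t+8w\ \le\ \delta_t .$$

Both are nonnegative, so both entries are retained. ■

**Proposition 3.** *Algorithm B1 takes time $O(q^3nw\log(nw))$.*

**Proof:** Let $K_t=\{k:\varphi_{\lambda_t}(k)\le\delta_t\}$, an interval containing block $t$. If $j_0$ attains $m_B(\lambda_t)$, then $I_t+j_0\subseteq K_t$. So $|I_t|\le|K_t|$, and likewise $|I'_t|\le|K_t|$. The polynomials of block $t$ therefore have degree $O((\lambda_t+w)|K_t|)$. We will show that

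$$\sum_t(\lambda_t+w)|K_t|=O(nw). \tag{6}$$

Let $[u,v]$ be an interval of rate $\mu$ that is not flat, and let $z\in[u,v]$ satisfy $\varphi_\mu(z)=0$. Then

$$\sum_{r=u}^{z-1}(d_r-\mu)=\sum_{r=z}^{v-1}(\mu-d_r)>\mu+w .$$

We estimate the change of $\varphi_\lambda$ across $[u,v]$ in two cases.

*Case 1: $\lambda\ge d_u$.* Then $\lambda\ge\mu$, and $\lambda-d_r\ge0$ for $u\le r<v$. The ratio $(\lambda-d_r)/(\lambda+w)$ increases with $\lambda$. Therefore

$$\frac{\varphi_\lambda(v)-\varphi_\lambda(u)}{\lambda+w}\ \ge\ \sum_{r=z}^{v-1}\frac{\lambda-d_r}{\lambda+w}\ \ge\ \sum_{r=z}^{v-1}\frac{\mu-d_r}{\mu+w}\ >\ 1 .$$

*Case 2: $\lambda\le d_{v-1}$.* Then $\lambda\le\mu$, and $d_r-\lambda\ge0$ for $u\le r<v$. Therefore

$$\varphi_\lambda(u)-\varphi_\lambda(v)\ \ge\ \sum_{r=u}^{z-1}(d_r-\mu)\ >\ \lambda+w .$$

We have $d_r\le\lambda_t$ to the right of block $t$, and $d_r\ge\lambda_t$ to its left. So $\varphi_{\lambda_t}$ never decreases as we move away from that block. By step 2, any two consecutive blocks contain an interval that is not flat. If they lie on one side of block $t$, the two cases show that $\varphi_{\lambda_t}$ rises by more than $\lambda_t+w$ across them. Hence $K_t$ lies within blocks $t-16,\dots,t+16$, and each unit interval $[r,r+1]$ is contained in at most 33 of the $K_t$.

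Now write $K_t=[u,v]$. Then

$$(\lambda_t+w)(v-u)=\sum_{r=u}^{v-1}(d_r+w)+\varphi_{\lambda_t}(v)-\varphi_{\lambda_t}(u)\ \le\ \sum_{r=u}^{v-1}(d_r+w)+\delta_t .$$

Summed over $t$, the first term on the right gives at most $33\cdot2nw$. The second gives at most $16nw$, because $\lambda_t\le d_{k_t}$. Since $|K_t|\le2(v-u)$, this proves (6).

Polynomials of degree $D$ with coefficients in $\{0,1\}$ can be multiplied in time $O(D\log D)$, so steps 3 and 4 meet the stated bound. The envelopes take linear time once the minima over $a,b$ are known. Each flatness test, and each interval $I_t$ or $I'_t$, takes $O(1)$ binary searches. All the numbers used are rationals with numerators and denominators bounded by a fixed power of $nw$. ■

**Proof of theorem 2:** The intervals on one level of the tree have at most $N-1$ bonds in all, and there are $O(\log N)$ levels. Propositions 2 and 3 give the first claim. To recover a configuration, descend the tree and find a minimizing triple $(c,i,j)$ of (3) at each node by inspection, in time $O(qn)$.

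To require exactly $k\le N-1$ boundaries, add $3W+1$ to $\Psi_i(a,a)$ for every $i$ and $a$. A configuration with fewer than $k$ boundaries has a maximal constant run of length at least two. Since $q\ge3$, we can give the first site of this run a state different from those of its neighbors. This adds exactly one boundary and raises the original cost by at most $3W$, so it lowers the modified cost. Every minimizer of the modified problem therefore has exactly $k$ boundaries. On such configurations, the two costs differ by the constant $(3W+1)(N-1-k)$. ■

## 4. Extension to Gaussian Noise.

With Gaussian noise the costs are real numbers, and theorem 2 does not apply. We show that the behavior of proposition 1 is then confined, with high probability, to short ranges of $k$.

Fix a finite set $Q\subset\mathbb R$ with at least two elements, a stationary Markov chain $X_i$ on $Q$ with positive transition probabilities, and $\sigma>0$. The Potts prior is such a chain. Let

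$$g_i=X_i+\sigma\xi_i,\qquad\Phi_i(a)=(g_i-a)^2,\qquad\Psi=0,$$

where the $\xi_i$ are standard normal, independent of each other and of $X$. All constants in this section may depend on this model.

**Theorem 3.** *There is a constant $C_0$ such that, with $\omega=\lceil C_0\log^2N\rceil$, both of the following hold with probability $1-O(1/N)$.*

*(a) For every $\lambda>0$ and every $k$: if $U_k\le U_j$ for all $j\le k+\omega$, then $U_k=\min_fU(f)$.*

*(b) Algorithm B2 below computes all the $F(k)$ exactly, in $O(N\log^5N)$ arithmetic operations and comparisons.*

**Algorithm B2:** Use the tree of section 3.1. At each node, for each $a,b\in Q$, do:

1: Evaluate (3) directly for $k\le2$.

2: For $k=2,\dots,n-1$, let $(c,i,j)$ be the best triple found for $k$. Evaluate (3) for $k+1$ using only the triples $(c',i',j')$ with $|i'-i|\le2\omega^2$.

Call a configuration on an interval *$\lambda$-stable* if no change at interior sites that raises $J$ by at most two lowers its energy by more than $2\lambda$. A *disagreement run* of two configurations is a maximal interval of sites on which they differ. The bonds touching different runs are distinct, so the effects of exchanging the configurations on different runs add up.

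The next lemma uses stretches of observations that force the estimate, like the barriers of [L1]. Their length is of order $\lambda^2$, as in the argument of Imry and Ma [I1].

**Lemma 2.** *If $C_0$ is large enough, the following holds with probability $1-O(1/N)$. For every $\lambda\ge0$ and every two $\lambda$-stable configurations on a common interval, each has at most $\omega$ boundaries touching any one disagreement run.*

**Proof:** Let $\nu=EX_1$, and put $G(H)=\sum_{i\in H}(g_i-\nu)$ for an interval $H$. We use two standard facts, valid for every initial state of the chain.

(i) $\Pr(|G(H)|\ge t)\le C\exp(-ct^2/|H|)$. This follows from Hoeffding's inequality for uniformly ergodic chains [G2] and the Gaussian tail bound.

(ii) As $\Lambda\to\infty$, the linearly interpolated process $G([1,s\Lambda^2])/\Lambda$, $0\le s\le1$, converges weakly to a Brownian motion with variance at least $\sigma^2$. This is the functional central limit theorem [M2, chapter 17].

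Let $a^*$ be a state nearest to $\nu$. For $b\ne a^*$, put

$$\Delta_b(H)=\sum_{i\in H}\big(\Phi_i(b)-\Phi_i(a^*)\big)=\kappa_b|H|+2(a^*-b)G(H),$$

where $\kappa_b=(b-\nu)^2-(a^*-\nu)^2\ge0$. At most one such $b$ has $\kappa_b=0$. By (i), with probability $1-O(1/N)$,

$$\Delta_b(H)\ge-C_1\sqrt{|H|\log N}\qquad\text{for all } b\ne a^* \text{ and } H\subseteq[1,N]. \tag{7}$$

For $\Lambda$ a power of two, divide the lattice into windows of $\Lambda^2$ sites. Call a window *forcing* if, for every $b\ne a^*$ and every subinterval $H$ of the window,

$$\Delta_b(H)\ge-\Lambda/4,\qquad\text{and}\qquad\Delta_b(H)\ge12\Lambda\ \text{ if }\ |H|\ge\Lambda^2/12. \tag{8}$$

If $\kappa_b>0$, then (i) and a union bound show that (8) fails for $b$ with probability $O(\Lambda^4e^{-c'\Lambda})$. If $\kappa_b=0$, then (8) holds whenever the process $\Delta_b([1,s\Lambda^2])/\Lambda$, started at the beginning of the window, stays at distance less than $1/8$ from the line $150s$. A nondegenerate Brownian motion does this with positive probability. By (ii), there are therefore a power of two $\Lambda_0$ and a constant $p>0$ such that, for $\Lambda\ge\Lambda_0$, each window is forcing with probability at least $p$, conditionally on the past.

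Call a single site *forcing* if the largest state costs less there than every other state, by more than $4\Lambda_0$. This happens whenever $g_i$ is large enough, so its conditional probability is also bounded below.

By a union bound, with probability $1-O(1/N)$, any $C_2\log N$ consecutive sites include a forcing site, and any $C_2\log N$ consecutive windows include a forcing window, for every power of two $\Lambda\in[\Lambda_0,\sqrt N]$. Assume this and (7).

Let $x$ and $y$ be $\lambda$-stable, and let $S$ be a disagreement run with the end sites of the interval removed. It suffices to bound the number of boundaries of $x$ touching $S$.

*Case 1: $\lambda\le\Lambda_0$.* At an interior forcing site, a stable configuration takes the largest state. Otherwise, changing to that state would lower the energy by more than $4\Lambda_0-2\lambda\ge2\lambda$. So $S$ contains no forcing site, and $|S|=O(\log N)$.

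*Case 2: $\Lambda\le\lambda\le2\Lambda$, with $\Lambda\ge\Lambda_0$ a power of two.* Suppose that $S$ contains a forcing window, in which $x$ has $r$ constant pieces. Overwriting the window by $a^*$ changes $J$ by at most $3-r$. By (8), it changes the energy by at most $(3-r)\lambda+r\lambda/4$. Stability gives $r\le6$.

If a piece with a state other than $a^*$ had length at least $\Lambda^2/12$, the energy would change by at most $3\lambda-12\Lambda<-2\lambda$. This is impossible, so $x=a^*$ on more than half of the window. The same holds for $y$, although the two differ throughout $S$. Hence $S$ contains no forcing window, and $|S|=O(\lambda^2\log N)$. This bound is trivial if $\Lambda>\sqrt N$.

Now group the maximal constant pieces of $x$ that are contained in $S$ into disjoint consecutive pairs. Overwriting any collection of pairs by $a^*$ creates no boundary, and removes at least one per pair. By (7), a pair of total length $h$ raises the cost by at most $2C_1\sqrt{h\log N}$. This is at most $\lambda/2$ if $h\le\lambda^2/(16C_1^2\log N)$. By stability, at most four pairs are that short. The number of pairs is thus $O(1+|S|\log N/\lambda^2)=O(\log^2N)$, and so is the number of boundaries touching $S$. ■

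**Proof of theorem 3:** Assume the conclusion of lemma 2, with $\omega\ge2$.

(a) Let $x$ attain $F(k)$. By hypothesis, $U(x)=U_k$, and $x$ minimizes the energy among configurations with at most $k+\omega$ boundaries. So $x$ is $\lambda$-stable, as is a global minimizer $y$. If $U(y)<U(x)$, then replacing $x$ by $y$ on some single disagreement run lowers the energy. The result has at most $k+\omega$ boundaries, a contradiction.

(b) A node with $n$ bonds takes $O(n\omega^2)$ operations, which gives the running time. For correctness, write $P=P^I_{ab}$, and let $(c,i,j)$ attain (3) for some $k$ with $2\le k<n$. We show that (3) is attained for $k+1$ by a triple with $|i'-i|\le2\omega^2$. The argument is a zero-sum exchange of the kind used in [E1,Z1].

If $P(k+1)=P(k)$, increase $i$ or $j$ by one. So assume that $P(k+1)<P(k)$. Let $x$ be the concatenation of configurations attaining $P^L_{ac}(i)$ and $P^R_{cb}(j)$. Let $y$ attain $P(k+1)$ and differ from $x$ at as few sites as possible. Then $J(y)=k+1$.

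With the end states fixed, the cost on $I$ is a Potts cost up to a constant, so lemma 1 gives $P(k)\le\check P(k-1)$. This has two consequences.

First, $J(x)\ge k-1$. Otherwise $P(k-2)=P(k)$, and we would have

$$P(k)\le\tfrac23P(k-2)+\tfrac13P(k+1)<P(k).$$

In particular, $x$ has $i$ or $i-1$ boundaries in $L$.

Second, put $\lambda=\check P(k-1)-\check P(k)$. The least energy on $I$ with end states $a,b$ is $\check P(k-1)+\lambda(k-1)$. Both $x$ and $y$ have cost at most $\check P(k-1)$ and at most $k+1$ boundaries, so both are $\lambda$-stable.

Let $e_1,\dots,e_s$ be the changes in $J$ caused by replacing $x$ by $y$ on the individual disagreement runs. By lemma 2, $|e_r|\le\omega$, and $\sum_re_r\in\{1,2\}$. No nonempty subfamily has sum zero. Indeed, exchanging $x$ and $y$ on such a subfamily would preserve both boundary counts and the sum of the two costs. Both configurations would remain optimal, and the new $y$ would be closer to the original $x$.

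Order the $e_r$ as follows. When the partial sum is at most zero, take a positive term. Otherwise take a negative term if one remains, and a positive term if not. The $s+1$ partial sums, including the empty one, are distinct and lie in $(-\omega,\omega]$. So $s\le2\omega-1$.

The number $i'$ of boundaries of $y$ in $L$ therefore satisfies $|i'-i|\le(2\omega-1)\omega+1\le2\omega^2$. The triple determined by $y$ attains (3) for $k+1$. ■

## 5. Discussion.

Unimodality is special to binary fields, where the criterion of [M1] can stop earlier than (1). For general Potts problems, what survives is convexity up to a shift of one boundary. This is enough to determine the best general stopping rule. With a fixed number of states, it also gives the exact optimal costs at all scales in near-linear time: on every input when the potentials are bounded integers, and with high probability in the Gaussian model of section 4.

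The dependence on $W$ in theorem 2 is tied to min-plus convolution. Take two integer sequences of length $m$ with entries in $[0,M]$, and apply proposition 1(b) to them after dividing by $4M$. Rescaling and shifting the costs gives a three-state problem with $N=2m+2$ and $W=17M$. An algorithm with running time $O((NW)^{1-\epsilon})$ would therefore compute their convolution in time $O((mM)^{1-\epsilon})$, polynomially below the bound given by the fast Fourier transform.

We do not know whether the factor $q^3$ can be reduced to $q$ for Potts problems. Theorem 2 also excludes forbidden transitions, because its proof needs to splice two configurations at bounded cost.
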